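# Beyond Thinning: Optimal Rates for Extracting Independent Samples from an Unknown Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for independent data are usually carried over to a dependent trajectory by thinning, which keeps about $n/\log n$ of $n$ observations and makes them only approximately independent. We determine how many independent samples can be extracted from a trajectory of an unknown finite Markov chain. For exactly independent samples from the stationary law $\pi_P$ of the chain $P$, the optimal long-run number of steps per sample is $\sup_Q \mathrm{KL}(\pi_P\|\pi_Q)/D(P\|Q)$, where $D$ is the relative entropy rate. One algorithm, which knows only the state space, attains this value almost surely for every irreducible chain, and no algorithm does better for any chain. If the entire infinite output may have total variation error $\varepsilon$, the optimal cost is the integrated autocorrelation time, up to a factor $1-O(\varepsilon)$. Hence the effective sample size counts independent samples that can actually be produced, while exactness can cost exponentially more. Finally, we show that the logarithmic loss of thinning is unavoidable when the number of states is unrestricted.

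## 1 Introduction

Most guarantees in learning and testing assume independent and identically distributed (i.i.d.) data. In reinforcement learning, time series analysis and Markov chain Monte Carlo, the data form a single trajectory. A general way to bridge this gap is to convert the trajectory into an i.i.d. sample. Every guarantee for independent data then applies at once, whatever the algorithm or loss.

The standard conversion is thinning, which also underlies the blocking method of Yu (1994). If the chain approaches stationarity at rate $\lambda^t$, one keeps $m$ observations spaced $\log(m/\varepsilon)/\log(1/\lambda)$ apart. Their joint law is within $\varepsilon$ of i.i.d. This requires a known mixing rate, and the cost per sample diverges with $m$. Exact conversion is also possible without knowing the chain. Propp and Wilson (1998) obtain one exact sample in a constant multiple of the cover time, which is optimal for a single sample. Repeating their algorithm pays this cost for every sample.

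Practitioners, meanwhile, regard $n$ steps as worth $n/\tau$ independent samples, where $\tau$ is the integrated autocorrelation time. This number comes from comparing variances of averages, and it can be far larger than what either conversion delivers. We therefore ask:

<p align="center"><b>At what rate can a trajectory of an unknown Markov chain be converted into independent samples?</b></p>

To our knowledge, the optimal rate was not known. We determine it for every finite irreducible chain. Our contributions are the following.

- We identify the optimal cost of exact conversion, including its constant, as a ratio of relative entropies (Theorem 3.2). A single sampler attains it for all chains. For reversible chains the cost is at most a constant times the maximal hitting time.
- We show that any positive error budget for the whole infinite output reduces the cost to $\tau$, and that this is optimal as the budget tends to zero (Theorem 3.3). No bound on the mixing rate is needed.
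- We show that thinning is optimal, including its leading constant, if the number of states may grow with the sample size (Proposition 3.5).

**Related Work.** Asmussen, Glynn and Thorisson (1992) showed that an exact stationary sample can be drawn from an unknown chain with a known number of states. Lovász and Winkler (1995) achieved time polynomial in the hitting time. Propp and Wilson (1998) achieved the cover time, and gave a faster algorithm for chains that can be restarted at chosen states. Aldous (1995) studied the approximate version. These works concern one sample. The mixing coefficients that thinning requires can be estimated under further assumptions (McDonald et al., 2011; Khaleghi and Lugosi, 2021), but this does not remove the logarithm.

When the target is a stream of fair bits, the optimal rate is the entropy rate of the source (Elias, 1972; see also Blum, 1986). Our target depends on the unknown source, as in the Bernoulli factory problem of turning $p$-coins into $f(p)$-coins (Keane and O'Brien, 1994). Nacu and Peres (2005) raise the question of optimal rates for streams of such coins, and Mendo (2019) gives lower bounds based on Fisher information. We use a version of the Keane–O'Brien theorem as a subroutine.

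Converting one statistical experiment into another by adding Gaussian noise to an estimator is a classical idea (Le Cam, 1986). That theory already suggests the constant $\tau$ for one approximate block. Sample amplification (Axelrod et al., 2020) is a related approximate problem with i.i.d. input. Exact conversion with two hypotheses and fixed sample sizes is governed by all Rényi divergences (Mu et al., 2021). We require exactness over a continuum of chains and allow a random stopping time, and we find that only relative entropy matters.

**Notation.** We write $[k]=\{1,\dots,k\}$. The largest absolute entry of a vector or matrix is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Distributions are row vectors, $\pi f$ is the mean of $f$ under $\pi$, and $\pi^m$ is the $m$-fold product. The row of a matrix $P$ at $x$ is $P_x$. The centered Gaussian density with covariance $\Gamma$ is $\varphi_\Gamma$, and $\Phi$ is the standard normal distribution function.

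## 2 Theoretical framework

### 2.1 Markov trajectories and samplers

Let $k\ge2$, and let $\mathcal P$ be the set of irreducible stochastic $k\times k$ matrices. Zero entries, periodicity and non-reversibility are allowed. Each $Q\in\mathcal P$ has a unique stationary law $\pi_Q$, which is positive and continuous in $Q$. We observe a trajectory $X_0,X_1,\dots$ and have access to an independent random seed.

**Definition 2.1 (Sampler).** A sampler is a rule that specifies stopping times $N_1\le N_2\le\cdots$ and outputs $Y_1,Y_2,\ldots\in[k]$, where $Y_m$ is determined by the seed and $X_0,\dots,X_{N_m}$. It is an *$\varepsilon$-sampler on* $\mathcal Q\subseteq\mathcal P$ if, for every transition matrix $Q\in\mathcal Q$ and every initial state, all $N_m$ are almost surely finite and
$$\mathrm{TV}\big(\mathrm{Law}(Y_1,Y_2,\dots),\ \pi_Q^{\infty}\big)\le\varepsilon .$$
It is *exact on* $\mathcal Q$ if this holds with $\varepsilon=0$.

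The cost of a sampler is the limiting behaviour of $N_m/m$. The outputs need not form a subsequence of the trajectory, and they need not be independent of it.

Our samplers read the trajectory through $k$ *queues*. The $i$-th entry of queue $x$ is the state that follows the $i$-th visit to $x$. Under $Q\in\mathcal P$ all entries are independent, and those of queue $x$ have law $Q_x$ (Billingsley, 1961). A sampler that needs an entry follows the trajectory until the entry appears, storing the others for later. Whenever a subroutine stops, the unread entries are independent of those read and have their original law.

### 2.2 Two measures of dependence

Fix $P\in\mathcal P$, and write $\pi=\pi_P$ and $\pi_{\min}=\min_x\pi(x)$. The *integrated autocorrelation time* is
$$\tau(P)=\max_{f\text{ nonconstant}}\frac{\sigma^2(f)}{\mathrm{Var}_\pi(f)},\qquad \sigma^2(f)=\lim_{n\to\infty}\frac1n\mathrm{Var}\Big(\sum_{i=1}^nf(X_i)\Big).$$
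For a reversible chain with second largest eigenvalue $\lambda_2$, it equals $(1+\lambda_2)/(1-\lambda_2)$.

The relative entropy rate is $D(P\|Q)=\sum_x\pi(x)\,\mathrm{KL}(P_x\|Q_x)$. For a set $\mathcal Q\subseteq\mathcal P$ containing $P$, define
$$\kappa_{\mathcal Q}(P)=\sup_{Q\in\mathcal Q,\ Q\ne P}\frac{\mathrm{KL}(\pi_P\|\pi_Q)}{D(P\|Q)},\qquad \kappa(P)=\kappa_{\mathcal P}(P).$$
The ratio is zero when its denominator is infinite. It is the number of steps that carry as much evidence against $Q$ as one independent sample does.

To estimate $\kappa$, let $E(x,x')=\pi(x)P(x,x')$ and set
$$J(f)=\sum_{x,x'}E(x,x')\log\cosh\frac{f(x)-f(x')}{2},\qquad \Lambda(P)=\sup_{f\text{ nonconstant}}\frac{\log\pi(e^f)-\pi f}{J(f)} .$$
Let $t_{\rm hit}$ be the largest expected time to reach one state from another.

**Proposition 2.2 (Size of $\kappa$).** *Let $P\in\mathcal P$.*

1. *If $\mathcal Q$ is relatively open in $\mathcal P$ and contains $P$, then $\tau(P)\le\kappa_{\mathcal Q}(P)\le\kappa(P)\le\Lambda(P)<\infty$.*
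2. *We have $\kappa(P)\ge1/\pi_{\min}-1$. If every row of $P$ equals $\pi$, then $\kappa(P)=1/\pi_{\min}$.*
3. *If $P$ is reversible, then $\kappa(P)\le25\,t_{\rm hit}$. If also $P(x,x)\ge1/2$ for all $x$, then*
$$\kappa(P)\ge\frac{\Lambda(P)}4\ge\frac{t_{\rm hit}}{8\log(1/\pi_{\min})}.$$

*Proof.* See Appendix C.1. ∎

## 3 Theoretical results

We work in the following setting.

**Assumption 3.1.**

- **(A1) State space:** the sampler knows the finite state space $[k]$.
- **(A2) Model:** the transition matrix belongs to a known, relatively open set $\mathcal Q\subseteq\mathcal P$.
- **(A3) Cost:** only steps of the trajectory are counted. Computation and auxiliary randomness are free.

The main case is $\mathcal Q=\mathcal P$, where nothing is known beyond irreducibility.

**Theorem 3.2 (Exact conversion).** *Under Assumption 3.1 the following hold.*

1. *Every sampler that is exact on $\mathcal Q$ satisfies, for every $P\in\mathcal Q$ and every initial state,*
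$$\liminf_{m\to\infty}\frac{N_m}{m}\ge\kappa_{\mathcal Q}(P)\quad\text{almost surely}.$$
2. *There is one sampler, exact on $\mathcal Q$, such that for every $P\in\mathcal Q$ and every initial state,*
$$\lim_{m\to\infty}\frac{N_m}{m}=\kappa_{\mathcal Q}(P)\quad\text{almost surely}.$$

*Proof.* The complete argument is in Appendix B. ∎

The lower bound holds at every chain, so a sampler tuned to one chain cannot beat the universal sampler even there. The cost depends on alternatives $Q$ far from $P$. The reason is that a trajectory of $Q$ imitates $P$ with exponentially small probability, and an exact sampler must also give such rare events the right probability.

*Proof sketch.* The lower bound is a change of measure: the outputs cannot carry more evidence against $Q$ than the steps used to produce them.

For the upper bound, we produce blocks of $m$ outputs. A short pilot run locates $P$. We then read about $tm$ transitions $\omega$, where $t>\kappa_{\mathcal Q}(P)$. If $\omega$ lies in a window $W$ around the pilot estimate, we propose a word $y\in[k]^m$ from a kernel $K$. The main step is to construct $K$ so that
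$$\sum_{\omega\in W}\Pr_Q(\omega)\,K(y\mid\omega)\le(1+\delta)\,\pi_Q^m(y)\qquad\text{for all }y\text{ and all }Q\in\mathcal Q,$$
with $\delta$ polynomially small in $m$.

The kernel estimates the stationary law, adds Gaussian noise to bring the covariance up to that of a multinomial vector, and orders the resulting counts at random. For $Q$ near $P$, the inequality follows from a Gaussian approximation with small relative error, which needs only $t>\tau(P)$. For all other $Q$, the condition $t>\kappa_{\mathcal Q}(P)$ makes the likelihood ratio of the input dominate that of the output, which transfers the inequality from $P$ to $Q$.

After discarding the proposal with probability $2\delta$, every word receives less than its target probability. A slow exact procedure supplies the missing mass. Along a suitable sequence of blocks, that procedure is called only finitely often. ∎

Allowing a small error removes the distant alternatives.

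**Theorem 3.3 (Approximate conversion).** *Let $\varepsilon\in(0,1)$.*

1. *There is an $\varepsilon$-sampler on $\mathcal P$ such that, for every $P\in\mathcal P$ and every initial state, $\limsup_m N_m/m\le\tau(P)$ almost surely.*
2. *Suppose an $\varepsilon$-sampler on $\mathcal P$ satisfies $\limsup_mN_m/m\le c$ almost surely, for some $P\in\mathcal P$, some initial state and some constant $c$. Then $c\ge(1-9\varepsilon)\,\tau(P)$.*

In the long run, $n$ steps thus yield at least $(1-o(1))\,n/\tau(P)$ samples. Any procedure designed for i.i.d. data can be run on them, and its failure probability increases by at most $\varepsilon$. Analyses in reinforcement learning often assume independent *transitions*. These cost one more step each.

**Corollary 3.4 (Independent transitions).** *Replace the target $\pi_Q$ in Definition 2.1 by the law $\pi_Q(x)Q(x,x')$ on pairs. Then Theorem 3.2 holds with $\kappa_{\mathcal Q}(P)+1$, and Theorem 3.3(1) holds with $\tau(P)+1$.*

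*Proof.* See Appendix B.5. ∎

These results fix the chain and let $m$ grow. The order of limits matters.

**Proposition 3.5 (Thinning is optimal on large state spaces).** *Fix $m\ge2$, $n\ge1$ and $\lambda,\eta\in(0,1)$. There is a $k$ with the following property. For every randomized map from $(X_0,\dots,X_n)$ to $(Y_1,\dots,Y_m)$, there are an initial state and an irreducible $P$ on $[k]$, with $\max_x\mathrm{TV}((P^t)_x,\pi_P)\le\lambda^t$ for all $t$, such that*
$$\mathrm{TV}\big(\mathrm{Law}(Y_1,\dots,Y_m),\pi_P^m\big)\ge1-\exp\big(-(m-1)\lambda^{n/(m-1)}\big)-\eta .$$

*Proof.* See Appendix C.2. ∎

For fixed $\lambda$, any fixed error below one therefore requires $n\ge(1-o(1))\,m\log m/\log(1/\lambda)$ in the worst case over $k$. Thinning attains this bound.

## 4 Examples

The table compares the optimal costs with the cover time, which is the order of the cost of repeating an optimal single-sample algorithm. The entries follow from Proposition 2.2 and standard eigenvalue, hitting time and cover time estimates (Levin and Peres, 2017).

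| Chain | Approximate cost $\tau$ | Exact cost $\kappa$ | Cover time |
|---|---|---|---|
| All rows uniform on $[k]$ | $1$ | $k$ | $\Theta(k\log k)$ |
| Lazy walk on a regular expander with $k$ vertices | $\Theta(1)$ | $\Theta(k)$ | $\Theta(k\log k)$ |
| Lazy walk on $\{0,1\}^b$ | $2b-1$ | $\Theta(2^b)$ | $\Theta(b\,2^b)$ |

In the first row the trajectory is already i.i.d. A sampler that knows only that it is Markov must still spend $k$ steps per exact sample. The last row shows an exponential gap between zero error and every positive error.

The approximate cost can be less than one. A symmetric two-state chain that switches with probability $0.9$ has $\tau=1/9$, so each step yields nine samples in the long run.

## 5 Conclusion & limitations

We determined the rate at which an unknown finite Markov chain can be converted into independent samples from its stationary law. The exact cost is a global ratio of relative entropies. The approximate cost is the integrated autocorrelation time, which gives the effective sample size an operational meaning.

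Our upper bounds are asymptotic and hold almost surely. We do not bound the time at which the limiting rate sets in, and Proposition 3.5 shows that it cannot depend on the mixing rate alone. We also do not bound the expected duration of the rare repair step, so we make no claim about $\mathbb E N_m$. The samplers solve semi-infinite linear feasibility problems, and we make no claim of computational efficiency. Sharp costs for finite $m$ and $k$, and extensions to hidden Markov sources, remain open.

## A The sampling algorithm

For a block length $m$, set
$$p=\lceil m^{19/20}\rceil,\qquad r=m^{-9/20},\qquad \rho=m^{-2/5},\qquad \delta=\tfrac14m^{-1/6}.$$

Given $G\in\mathcal P$ and a positive integer $n$, let $n_x=\lceil n\,\pi_G(x)\rceil$. A data set $\omega$ consists of $n_x$ entries from each queue $x$. Its empirical transition matrix is $\hat\omega$, and its probability under $Q$ is
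$$Q(\omega)=\prod_{x,x'}Q(x,x')^{n_x\hat\omega(x,x')}.$$
The *window* is
$$W=\{\omega:\ \|\hat\omega-G\|\le r,\ \text{ and }\hat\omega(x,x')=0\text{ whenever }G(x,x')=0\}.$$

**Definition A.1 (Safe kernel).** A Markov kernel $K$ from $W$ to $[k]^m$ is *safe on* $\mathcal S\subseteq\mathcal P$ if
$$\sum_{\omega\in W}Q(\omega)K(y\mid\omega)\le(1+\delta)\,\pi_Q^m(y)\qquad\text{for all }Q\in\mathcal S,\ y\in[k]^m. \tag{A.1}$$

For such a kernel and any $Q\in\mathcal P$, define
$$L_Q(y)=(1-2\delta)\sum_{\omega\in W}Q(\omega)K(y\mid\omega),\qquad a_y(Q)=\frac12\max\Big\{\delta,\ 1-\frac{L_Q(y)}{\pi_Q^m(y)}\Big\}.$$
Each $a_y$ is continuous on $\mathcal P$ and takes values in $[\delta/2,1/2]$.

**Algorithm 1 (one block of $m$ outputs).** Every step uses unread queue entries and fresh randomness.

1. Read $p$ entries from each queue, and let $G$ be their empirical transition matrix. In *exact mode* set $\mathcal S=\mathcal Q$. In *approximate mode* set $\mathcal S=\{Q\in\mathcal P:\|Q-G\|\le r/2\}$.
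2. If $G\in\mathcal P$, find the least $n\in\{p,\dots,m^2\}$ for which some kernel is safe on $\mathcal S$, and select such a kernel $K$. If $G\notin\mathcal P$ or no such $n$ exists, return $m$ samples drawn by Lemma B.1.
3. Read $\omega$. If $\omega\in W$, then with probability $1-2\delta$ return $y\sim K(\cdot\mid\omega)$.
4. (*Repair.*) If nothing has been returned, draw $y\in[k]^m$ by $m$ calls to Lemma B.1. Use Lemma B.2 to toss a coin whose bias is $a_y$ evaluated at the true transition matrix. Return $y$ on heads, and repeat this step on tails.

For each $m$ there are finitely many possible $G$, so the choices in step 2 can be fixed in advance. The full sampler runs Algorithm 1 with block lengths $m_j=(j+j_0)^7$, $j=1,2,\dots$, and concatenates the results. In exact mode $j_0=0$. In approximate mode $j_0$ is chosen so that
$$\sum_{j\ge1}2k^2\exp\big(-m_j^{1/20}/2\big)\le\varepsilon. \tag{A.2}$$

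## B Proofs

Throughout, $P\in\mathcal P$ is fixed and $\pi=\pi_P$. Let $Z=(I-P+\mathbf 1\pi)^{-1}$ be the fundamental matrix. The function $Zf$ solves the Poisson equation $(I-P)Zf=f-\pi f$, and the associated martingale decomposition gives the standard formula
$$\sigma^2(f)=\sum_x\pi(x)\,\mathrm{Var}_{P_x}(Zf). \tag{B.1}$$
Since $(\pi_Q-\pi)(I-P+\mathbf 1\pi)=\pi_Q(Q-P)$, we also have the identity of Schweitzer (1968):
$$\pi_Q-\pi=\pi_Q(Q-P)Z=\pi(Q-P)Z+O(\|Q-P\|^2). \tag{B.2}$$

### B.1 Correctness of the algorithm

We first describe the two slow subroutines. The use of the tree theorem for exact sampling goes back to Lovász and Winkler (1995).

**Lemma B.1 (One exact sample).** *There is a procedure that, under every $Q\in\mathcal P$, almost surely reads finitely many entries and returns a sample from $\pi_Q$.*

*Proof.* Choose a root $z\in[k]$ uniformly. For each $x\ne z$, read one entry of queue $x$ and draw an arrow from $x$ to that entry. Return $z$ if the arrows form a spanning tree directed towards $z$, and otherwise start again.

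The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $\pi_Q(z)$ is proportional to the sum, over these trees, of the product of $Q(x,x')$ along their arrows. This sum is positive by irreducibility. Hence the procedure terminates and its output has law $\pi_Q$. ∎

The next lemma is a version of the theorem of Keane and O'Brien (1994). We prove it by a randomized telescoping sum of the kind used by Rhee and Glynn (2015).

**Lemma B.2 (A coin with prescribed bias).** *Let $\eta>0$ and let $a:\mathcal P\to[\eta,1-\eta]$ be continuous. There is a procedure that, under every $Q\in\mathcal P$, almost surely reads finitely many entries and returns a bit with mean $a(Q)$.*

*Proof.* Let $g:\mathcal P\to[-M,M]$ be continuous and let $\gamma>0$. We first construct an estimate $H$ with values in the range of $g$, such that $Q\mapsto\mathbb E_QH$ is continuous and within $\gamma$ of $g$.

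Read one entry from each queue per round, and let $\hat Q_i$ be the empirical matrix after $i$ rounds. By Hoeffding's inequality there are radii $c_i\to0$ such that, under every $Q$, the event $\{\|\hat Q_i-Q\|\le c_i\text{ for all }i\}$ has probability at least $1-\gamma/(4M)$. Stop at the first $i$ for which $\hat Q_i\in\mathcal P$ and $g$ oscillates by at most $\gamma/2$ on $\{R\in\mathcal P:\|R-\hat Q_i\|\le c_i\}$. Return $H=g(\hat Q_i)$.

The rule stops almost surely, because $\hat Q_i\to Q$ and $g$ is continuous at $Q$. Its bias is at most $\gamma/2+2M\cdot\gamma/(4M)=\gamma$. The countably many stopped data sequences have probabilities that are continuous in $Q$ and sum to one. Scheffé's lemma then shows that $\mathbb E_QH$ is continuous.

Now put $g_0=a$. Given $g_j$, let $H_j$ be such an estimate with $\gamma=\eta4^{-j-1}$, and put $g_{j+1}(Q)=g_j(Q)-\mathbb E_QH_j$. Each $g_j$ is continuous, $|H_j|\le\eta4^{-j}$ for $j\ge1$, and $\sum_{j\ge0}\mathbb E_QH_j=a(Q)$.

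Draw $j\ge1$ with probability $2^{-j}$ and compute $H_0+2^jH_j$. This number lies in $[0,1]$ and has mean $a(Q)$. Return a bit with this number as its conditional mean. ∎

**Lemma B.3 (Law of the output).** *The full sampler is exact on $\mathcal Q$ in exact mode. It is an $\varepsilon$-sampler on $\mathcal P$ in approximate mode.*

*Proof.* Each trial in step 4 succeeds with probability at least $\delta/2$, so every block terminates under every $Q\in\mathcal P$.

Condition on $G$, and suppose that the true matrix $Q$ lies in $\mathcal S$. A block returned in step 2 has law $\pi_Q^m$. Otherwise, step 3 returns $y$ with probability $L_Q(y)$, and (A.1) gives
$$L_Q(y)\le(1-2\delta)(1+\delta)\pi_Q^m(y)\le(1-\delta)\pi_Q^m(y).$$
One trial of step 4 therefore returns $y$ with probability
$$\pi_Q^m(y)\,a_y(Q)=\tfrac12\big(\pi_Q^m(y)-L_Q(y)\big).$$
Step 4 is reached with probability $q=1-\sum_yL_Q(y)>0$. The total probability of $y$ is thus
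$$L_Q(y)+q\cdot\frac{\pi_Q^m(y)-L_Q(y)}{q}=\pi_Q^m(y).$$
Different blocks use different entries and are independent. This proves the claim for exact mode.

In approximate mode, Hoeffding's inequality gives
$$\Pr_Q(\|G-Q\|>r/2)\le2k^2e^{-pr^2/2}\le2k^2\exp(-m^{1/20}/2). \tag{B.3}$$
This bounds the total variation error of one block. Errors are subadditive over independent blocks, so (A.2) completes the proof. ∎

### B.2 Existence of safe kernels

In this subsection we fix $t>\tau(P)$ and take $n=\lceil tm\rceil$. We call $G$ *good* if $\|G-P\|\le r/2$ and $G$ has the same zero entries as $P$. Implied constants and thresholds on $m$ depend only on $P$ and $t$. For good $G$, identity (B.2) gives
$$n_x=tm\,\pi(x)\,(1+O(r)). \tag{B.4}$$
The kernel below depends on $P$. This is harmless, because it serves only to show that the search in step 2 succeeds.

**Construction.** Let $d=k-1$, and let $v^\circ$ denote the first $d$ coordinates of $v\in\mathbb R^k$. For $v\in\mathbb R^d$, let $f_v$ be the function $(v_1,\dots,v_d,0)$ on $[k]$. Define symmetric matrices $\Sigma$ and $A$ by
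$$v^\top\Sigma v=\mathrm{Var}_\pi(f_v),\qquad v^\top Av=\sigma^2(f_v).$$
Since $t>\tau(P)$, the matrix $\Gamma=\Sigma-A/t$ is positive definite.

Let $\hat y$ be the empirical distribution of a word $y\in[k]^m$, and put
$$V(\omega)=\sqrt m\,\big(\pi(\hat\omega-P)Z\big)^\circ,\qquad u(y)=\sqrt m\,(\hat y-\pi)^\circ .$$
Given $\omega\in W$, draw a point $u$ of the lattice $m^{-1/2}\mathbb Z^d-\sqrt m\,\pi^\circ$ with probability proportional to
$$\varphi_\Gamma(u-V)\,\mathbf 1\{|u-V|\le\sqrt m\,r\}.$$
Then draw $y$ uniformly among the words with $u(y)=u$. This defines $K$.

On $W$ we have $\|\hat\omega-P\|\le2r$, so every possible $u$ satisfies $|u|=O(\sqrt m\,r)$. For large $m$, each such $u$ corresponds to positive letter counts, so $K$ is well defined. Moreover,
$$K(y\mid\omega)>0\quad\Longrightarrow\quad\|\hat y-\pi\|=O(r). \tag{B.5}$$

**Lemma B.4 (Nearby chains).** *For all large $m$ and all good $G$, the kernel $K$ is safe on $\{Q\in\mathcal P:\|Q-P\|\le\rho\}$.*

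*Proof.* Fix such a $Q$. Both sides of (A.1) depend on $y$ only through $u=u(y)$, so we compare the total masses they give to a value $u$. By (B.5) we may assume $\|\hat y-\pi\|=O(r)$. We will use that $\sqrt m\,\rho=m^{1/10}$ and $m\rho^3=m^{-1/5}$.

*Mass of the proposal.* Since $\sqrt m\,r=m^{1/20}$, comparison with the Gaussian integral shows that the normalizing sum in the definition of $K$ is $m^{d/2}(1+O(m^{-1/2}))$, uniformly in $V$. Dropping the restriction to $W$ and the indicator, the mass of $u$ is at most
$$(1+O(m^{-1/2}))\,m^{-d/2}\,\mathbb E_Q\,\varphi_\Gamma(u-V). \tag{B.6}$$

Under $Q$, the vector $V$ is a sum of $O(m)$ independent vectors of norm $O(m^{-1/2})$, one per entry of $\omega$. By (B.2), its mean is
$$\mathbb E_QV=\sqrt m\,(\pi_Q-\pi)^\circ+O(\sqrt m\,\rho^2).$$
By (B.1) and (B.4), its covariance $B$ satisfies
$$v^\top Bv=m\sum_x\frac{\pi(x)^2}{n_x}\mathrm{Var}_{Q_x}(Zf_v)=\frac{v^\top Av}{t}+O(\rho|v|^2).$$
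Thus $\Gamma+B=\Sigma+O(\rho)$.

Put $w=\sqrt m\,(\hat y-\pi_Q)^\circ$. Then $|w|=O(m^{1/10})$ and $u-\mathbb E_QV=w+O(\sqrt m\,\rho^2)$. Lemma B.6 gives
$$\mathbb E_Q\,\varphi_\Gamma(u-V)=\varphi_{\Gamma+B}(u-\mathbb E_QV)\,e^{O(m^{-1/5})}=\varphi_\Sigma(w)\,e^{O(m^{-1/5})}. \tag{B.7}$$
The second equality holds because changing the covariance and the argument alters the log-density by $O(\rho+\rho\cdot m\rho^2+\sqrt m\rho\cdot\sqrt m\rho^2)=O(m\rho^3)$.

*Mass of the target.* We have $\det\Sigma=\prod_x\pi(x)$. By Stirling's formula, the mass of $u$ under $\pi_Q^m$ is
$$(1+O(r))\,m^{-d/2}\,\varphi_\Sigma(0)\,e^{-m\,\mathrm{KL}(\hat y\|\pi_Q)}.$$
Both $\hat y$ and $\pi_Q$ lie within $O(\rho)$ of $\pi$, so a Taylor expansion gives
$$m\,\mathrm{KL}(\hat y\|\pi_Q)=\frac m2\sum_x\frac{(\hat y(x)-\pi_Q(x))^2}{\pi(x)}+O(m\rho^3)=\frac12w^\top\Sigma^{-1}w+O(m^{-1/5}).$$
The target mass is therefore $m^{-d/2}\varphi_\Sigma(w)e^{O(m^{-1/5})}$.

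By (B.6) and (B.7), the ratio of the two masses is at most $1+O(m^{-1/5})$. This is less than $1+\delta$ for large $m$. ∎

**Lemma B.5 (All chains).** *Let $P\in\mathcal Q$ and $t>\kappa_{\mathcal Q}(P)$. For all large $m$ and all good $G$, the kernel $K$ is safe on $\mathcal Q$.*

*Proof.* By Proposition 2.2(1) we have $t>\tau(P)$, so Lemma B.4 applies. It remains to treat $Q\in\mathcal Q$ with $\|Q-P\|>\rho$.

For large $m$, every $\omega\in W$ contains exactly those transitions that are possible under $P$. If $Q$ forbids one of them, the left side of (A.1) is zero. We may therefore assume that $D=D(P\|Q)$ is finite.

Take $\omega\in W$ and $y$ with $K(y\mid\omega)>0$. Apply Lemma B.7 to each row, and use (B.4) and $\mathrm{KL}(P_x\|Q_x)\le D/\pi_{\min}$. This gives
$$\log\frac{P(\omega)}{Q(\omega)}=\sum_xn_x\sum_{x'}\hat\omega(x,x')\log\frac{P(x,x')}{Q(x,x')}\ge tmD-Cmr\,(D+\sqrt D).$$
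Next apply Lemma B.7 to $\pi$, and use (B.5) and $\mathrm{KL}(\pi\|\pi_Q)\le\kappa_{\mathcal Q}(P)D\le tD$. This gives
$$\log\frac{\pi^m(y)}{\pi_Q^m(y)}=m\sum_x\hat y(x)\log\frac{\pi(x)}{\pi_Q(x)}\le\kappa_{\mathcal Q}(P)\,mD+Cmr\,(D+\sqrt D).$$
In both displays, $C$ does not depend on $Q$.

Pinsker's inequality gives $D\ge2\pi_{\min}\rho^2$, so $r\sqrt D=O(rD/\rho)=O(m^{-1/20}D)$. The first log-ratio therefore exceeds the second by at least
$$mD\,\big(t-\kappa_{\mathcal Q}(P)-O(m^{-1/20})\big).$$
This is positive once $m$ exceeds a threshold that does not depend on $Q$ or $G$. Hence $Q(\omega)\le P(\omega)\,\pi_Q^m(y)/\pi^m(y)$. Summing against $K$ and applying Lemma B.4 at $P$, we obtain
$$\sum_{\omega\in W}Q(\omega)K(y\mid\omega)\le\frac{\pi_Q^m(y)}{\pi^m(y)}\sum_{\omega\in W}P(\omega)K(y\mid\omega)\le(1+\delta)\,\pi_Q^m(y).\qquad∎$$

### B.3 Upper bounds in Theorems 3.2 and 3.3

By Lemma B.3, only the cost remains to be bounded. Let $P$ be the true matrix. Fix $t>\kappa_{\mathcal Q}(P)$ in exact mode, and $t>\tau(P)$ in approximate mode.

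The pilot almost surely contains no transition forbidden by $P$. Once $r/2$ is smaller than every positive entry of $P$, the event $\|G-P\|\le r/2$ therefore implies that $G$ is good. By (B.3) and the Borel–Cantelli lemma, $G$ is good in all but finitely many blocks.

Suppose that $G$ is good and $m$ is large. Then step 2 finds some $n$ with $p\le n\le\lceil tm\rceil$. In exact mode this follows from Lemma B.5. In approximate mode it follows from Lemma B.4, because every $Q\in\mathcal S$ satisfies $\|Q-P\|\le r\le\rho$.

For the selected $n$ we have $n_x\ge p\,\pi_{\min}/2$. Almost surely, $\|\hat\omega-P\|\le r/2$ implies $\omega\in W$. By Hoeffding's inequality, step 4 is reached with conditional probability at most
$$2\delta+2k^2\exp\big(-\pi_{\min}m^{1/20}/4\big).$$
These bounds are summable along $m_j=(j+j_0)^7$. Almost surely, all but finitely many blocks therefore end in step 3, and each such block reads at most
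$$p+\big\lceil\lceil tm_j\rceil\pi_G(x)\big\rceil=(t+o(1))\,\pi(x)\,m_j$$
entries from queue $x$. The exceptional blocks read finitely many entries in total.

Since $m_{j+1}=o(m_1+\dots+m_j)$, the first $m$ outputs use at most $(t+o(1))\pi(x)m$ entries from queue $x$. For any $t'>t$, the ergodic theorem shows that the first $\lfloor t'm\rfloor$ steps supply $(t'+o(1))\pi(x)m$ entries to that queue. Hence $\limsup_mN_m/m\le t$ almost surely. Letting $t$ decrease along a sequence proves both upper bounds. ∎

### B.4 Lower bounds in Theorems 3.2 and 3.3

**Exact samplers.** Fix an initial state and a matrix $Q\in\mathcal Q$ with $0<D(P\|Q)<\infty$. Let $c>0$ satisfy $c\,D(P\|Q)<\mathrm{KL}(\pi\|\pi_Q)$, and choose $a<b$ strictly between these two numbers. Put
$$\ell_n=\sum_{i=1}^n\log\frac{P(X_{i-1},X_i)}{Q(X_{i-1},X_i)},\qquad s_m=\sum_{i=1}^m\log\frac{\pi(Y_i)}{\pi_Q(Y_i)},\qquad n=\lfloor cm\rfloor .$$
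The event $F_m=\{N_m\le n,\ s_m\ge bm,\ \ell_n\le am\}$ is determined by the seed and the first $n$ steps. Exactness at $Q$ gives $\mathbb E_Qe^{s_m}=1$. A change of measure and Markov's inequality yield
$$\Pr_P(F_m)\le e^{am}\Pr_Q(s_m\ge bm)\le e^{-(b-a)m}.$$
So under $P$, almost surely only finitely many $F_m$ occur.

Under $P$ we also have $\ell_n/n\to D(P\|Q)$ by the ergodic theorem, and $s_m/m\to\mathrm{KL}(\pi\|\pi_Q)$ by exactness at $P$. The last two conditions in $F_m$ thus hold eventually. It follows that $N_m>\lfloor cm\rfloor$ eventually, almost surely.

Taking a sequence of pairs $(Q,c)$ with $c\to\kappa_{\mathcal Q}(P)$ proves Theorem 3.2(1), which is trivial if $\kappa_{\mathcal Q}(P)=0$. Together with Appendix B.3, this proves Theorem 3.2(2). ∎

**A least favourable direction.** Suppose $\tau=\tau(P)>0$. Let $f$ attain the maximum defining $\tau$, and write $\sigma^2=\sigma^2(f)$. Put
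$$h(x,x')=(Zf)(x')-(PZf)(x),\qquad Q_s(x,x')=P(x,x')\,(1+s\,h(x,x')).$$
The function $h(x,\cdot)$ has mean zero under $P_x$, and $\sum_{x,x'}E(x,x')h(x,x')^2=\sigma^2$ by (B.1). Thus $Q_s\in\mathcal P$ for small $s$. A Taylor expansion and (B.2) give
$$D(P\|Q_s)=\tfrac12s^2\sigma^2+O(s^3),\qquad \pi_{Q_s}f-\pi f=s\sigma^2+O(s^2). \tag{B.8}$$

**Approximate samplers.** We may assume $c<\tau$. Fix $c'\in(c,\tau)$ and let $n=\lfloor c'm\rfloor$, so that $\Pr_P(N_m\le n)\to1$. Take $s=2/(\sigma\sqrt{\tau m})$. By (B.8),
$$\pi_{Q_s}f-\pi f=(2+o(1))\sqrt{\mathrm{Var}_\pi(f)/m}.$$
Consider the event
$$F=\Big\{N_m\le n,\quad \frac1m\sum_{i=1}^mf(Y_i)\le\pi f+\sqrt{\mathrm{Var}_\pi(f)/m}\Big\}.$$
The central limit theorem and the accuracy of the sampler at $P$ and at $Q_s$ give
$$\Pr_P(F)\ge\Phi(1)-\varepsilon-o(1),\qquad \Pr_{Q_s}(F)\le1-\Phi(1)+\varepsilon+o(1).$$

The log-likelihood ratio of $Q_s$ to $P$ on the first $n$ steps is
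$$R_m=s\sum_{i=1}^nh(X_{i-1},X_i)-\frac{s^2}2\sum_{i=1}^nh(X_{i-1},X_i)^2+O(ms^3).$$
By the martingale central limit theorem and the ergodic theorem, $R_m$ converges in law under $P$ to $\mathcal N(-v/2,v)$, where $v=4c'/\tau$. Since $F$ is determined by the seed and these steps,
$$\Pr_P(F)-\Pr_{Q_s}(F)\le\mathbb E_P\,(1-e^{R_m})_+\longrightarrow2\Phi\big(\sqrt{c'/\tau}\big)-1 .$$
Combining the bounds gives $\Phi(1)-\Phi(\sqrt{c'/\tau})\le\varepsilon$. The left side is at least $\Phi'(1)(1-c'/\tau)/2$, and $2/\Phi'(1)<9$. Letting $c'\downarrow c$ proves Theorem 3.3(2). ∎

### B.5 Proof of Corollary 3.4

After each block, pair every output $Y_i$ with a fresh entry of queue $Y_i$. If the $Y_i$ are i.i.d. from $\pi_Q$, the pairs are i.i.d. from the required law. Applying this random map cannot increase the total variation error.

In either mode, the frequency of $x$ among the outputs tends to $\pi(x)$ almost surely. In approximate mode this holds because the block errors are summable, so the outputs can be coupled to agree with an i.i.d. sequence in all but finitely many blocks. The pairing thus uses $(1+o(1))\pi(x)m$ further entries of queue $x$, and the count in Appendix B.3 gives both upper bounds.

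By the chain rule, the relative entropy between the target laws under $P$ and $Q$ is $\mathrm{KL}(\pi\|\pi_Q)+D(P\|Q)$. The argument for exact samplers in Appendix B.4, with $s_m$ the log-likelihood ratio of the pairs, still has $\mathbb E_Qe^{s_m}\le1$. It gives the lower bound $\kappa_{\mathcal Q}(P)+1$. ∎

### B.6 Auxiliary results

The first lemma uses Cramér's exponential tilting. Because of the Gaussian smoothing, it needs no lattice or nondegeneracy condition on the summands.

**Lemma B.6 (Gaussian approximation with relative error).** *Fix a positive definite matrix $\Gamma$. Let $V$ be a sum of $O(m)$ independent vectors of norm $O(m^{-1/2})$, with covariance $B$. Uniformly over $|w|=O(m^{1/10})$,*
$$\mathbb E\,\varphi_\Gamma\big(w-(V-\mathbb EV)\big)=\varphi_{\Gamma+B}(w)\,e^{O(m^{-1/5})}.$$

*Proof.* Assume that the summands are centered, and let $\theta=(\Gamma+B)^{-1}w$. Writing $w-v=\Gamma\theta-(v-B\theta)$ and expanding the square gives
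$$\varphi_\Gamma(w-v)=\exp\big(\theta^\top v-\theta^\top B\theta-\tfrac12\theta^\top\Gamma\theta\big)\,\varphi_\Gamma(v-B\theta).$$
Let $\mathbb E_\theta$ denote expectation under the law with density proportional to $e^{\theta^\top V}$. The summands remain independent under this law. Expanding for each summand and adding,
$$\log\mathbb Ee^{\theta^\top V}=\tfrac12\theta^\top B\theta+O(m^{-1/5}),\quad \mathbb E_\theta V=B\theta+O(m^{-3/10}),\quad \mathrm{Cov}_\theta V=B+O(m^{-2/5}).$$
Therefore
$$\mathbb E\,\varphi_\Gamma(w-V)=\exp\big(-\tfrac12w^\top(\Gamma+B)^{-1}w+O(m^{-1/5})\big)\ \mathbb E_\theta\,\varphi_\Gamma(V-B\theta).$$

The function $\varphi_\Gamma$ has bounded third derivatives. Replacing the summands one at a time by Gaussian vectors with the same tilted means and covariances changes the last expectation by $O(m\cdot m^{-3/2})$. That expectation thus equals
$$\varphi_{\Gamma+\mathrm{Cov}_\theta V}(\mathbb E_\theta V-B\theta)+O(m^{-1/2})=\varphi_{\Gamma+B}(0)\,\big(1+O(m^{-3/10})\big).$$
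Here we used that $B=O(1)$, so that $\varphi_{\Gamma+B}(0)$ is bounded away from zero. ∎

**Lemma B.7 (Stability of log-likelihood ratios).** *Let $\mu,\hat\mu,\nu$ be distributions on $[k]$. Suppose that $\Delta=\mathrm{KL}(\mu\|\nu)$ is finite and that $\hat\mu$ vanishes wherever $\mu$ does. Then, for a constant $C$ depending only on $\mu$,*
$$\Big|\sum_{x:\mu(x)>0}\hat\mu(x)\log\frac{\mu(x)}{\nu(x)}-\Delta\Big|\le C\,\|\hat\mu-\mu\|\,(\Delta+\sqrt\Delta).$$

*Proof.* Let $\psi(s)=e^s-1-s$. We have $\psi(s)\ge s^2/2$ for $s\ge0$, and $\psi(s)\ge(1-e^s)^2/2$ for $s<0$. In both cases, $|s|\le\psi(s)+\sqrt{2\psi(s)}$.

On the support of $\mu$, put $s_x=\log(\nu(x)/\mu(x))$. Then $\sum_x\mu(x)\psi(s_x)\le\Delta$, because $\nu$ gives this support mass at most one. Each term is nonnegative, so
$$|s_x|\le\Delta/\mu(x)+\sqrt{2\Delta/\mu(x)}.$$
The quantity to be bounded is $|\sum_x(\hat\mu(x)-\mu(x))s_x|$, and the claim follows. ∎

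## C Analysis of the conversion cost

### C.1 Proof of Proposition 2.2

**Part 1.** Suppose $\tau(P)>0$, and take $f$ and $Q_s$ as in (B.8). For small $s$ we have $Q_s\in\mathcal Q$. A Taylor expansion and the Cauchy–Schwarz inequality give
$$\mathrm{KL}(\pi\|\pi_{Q_s})=\frac12\sum_x\frac{(\pi_{Q_s}(x)-\pi(x))^2}{\pi(x)}+O(s^3)\ge\frac{s^2\sigma^4}{2\,\mathrm{Var}_\pi(f)}+O(s^3).$$
Dividing by $D(P\|Q_s)$ and letting $s\to0$ shows that $\kappa_{\mathcal Q}(P)\ge\tau(P)$.

Now take any $Q\in\mathcal P$. Let $f=\log(\pi_Q/\pi)$ and $E_Q(x,x')=\pi_Q(x)Q(x,x')$. Both marginals of $E_Q$ equal $\pi_Q$, so $b(x,x')=(e^{-f(x)}+e^{-f(x')})/2$ has mean one under $E_Q$. The chain rule and the variational formula for relative entropy give
$$\mathrm{KL}(\pi\|\pi_Q)+D(P\|Q)=\mathrm{KL}(E\|E_Q)\ge\sum_{x,x'}E(x,x')\log b(x,x')=J(f)-\pi f .$$
Since $\mathrm{KL}(\pi\|\pi_Q)=-\pi f=\log\pi(e^f)-\pi f$, we get $D(P\|Q)\ge J(f)$. Hence $\kappa(P)\le\Lambda(P)$.

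For a nonconstant $f$, let $R=\max f-\min f$. By Hoeffding's lemma,
$$\log\pi(e^f)-\pi f\le\min\{R,R^2/8\}. \tag{C.1}$$
By irreducibility, $f$ changes by at least $R/k$ across some pair with $E(x,x')>0$. Thus $J(f)\ge c\min\{R,R^2\}$ for a constant $c=c(P)>0$, and $\Lambda(P)$ is finite.

**Part 2.** Fix a state $z$ and $s\in(0,1)$. Form $Q$ by multiplying all probabilities of leaving $z$ by $s$ and adding the removed mass to $Q(z,z)$. Then $\pi_Q$ is proportional to $\pi$ off $z$ and to $\pi(z)/s$ at $z$. As $s\to0$,
$$\mathrm{KL}(\pi\|\pi_Q)=(1-\pi(z))\log\tfrac1s+O(1),\qquad D(P\|Q)\le\pi(z)(1-P(z,z))\log\tfrac1s .$$
Hence
$$\kappa(P)\ge\frac{1-\pi(z)}{\pi(z)(1-P(z,z))}\ge\frac1{\pi(z)}-1 .$$

If all rows equal $\pi$, the middle expression is $1/\pi(z)$. In that case, $\pi_Q=\sum_x\pi_Q(x)Q_x$ and convexity give the matching upper bound:
$$\mathrm{KL}(\pi\|\pi_Q)\le\max_x\mathrm{KL}(\pi\|Q_x)\le D(P\|Q)/\pi_{\min}.$$

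**Part 3.** Write $\nabla f=f(x)-f(x')$, and let sums against $E$ run over ordered pairs $(x,x')$. Let $H(x)$ be the expected time to hit a fixed state $z$ from $x$. Kac's return time formula gives $(I-P)H=1-\mathbf 1_z/\pi(z)$. By reversibility,
$$\pi f-f(z)=\tfrac12\sum E\,\nabla f\,\nabla H,\qquad \tfrac12\sum E\,(\nabla H)^2=\pi H\le t_{\rm hit}. \tag{C.2}$$

*The upper bound.* We have $|\nabla H|\le t_{\rm hit}$ and $\log\cosh(a/2)\ge\min\{a^2,|a|\}/9$. Split the first sum in (C.2) according to whether $|\nabla f|\le1$, and apply the Cauchy–Schwarz inequality to that part. With $T=t_{\rm hit}J(f)$, this gives
$$R\le2\max_z|\pi f-f(z)|\le\sqrt{18T}+9T .$$
If $T\ge1$, then $R\le14T$. If $T<1$, then $R^2/8\le25T$. By (C.1), $\Lambda(P)\le25\,t_{\rm hit}$.

*The lower bound on $\Lambda$.* Choose $z$ to maximize $a=\pi H$. A standard consequence of the random target lemma is that $a\ge t_{\rm hit}/2$ (Levin and Peres, 2017, Chapter 10). Let $L=\log(1/\pi(z))$ and $f=-2LH/a$. Then
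$$\log\pi(e^f)-\pi f\ge-L+2L=L,\qquad J(f)\le\tfrac18\sum E\,(\nabla f)^2=L^2/a .$$
Hence $\Lambda(P)\ge a/L\ge t_{\rm hit}/(2\log(1/\pi_{\min}))$.

*The bound $\kappa\ge\Lambda/4$.* Given a nonconstant $f$, put $s=s(x,x')=1-e^{-(\nabla f)_+}$. Let $Q$ be the Metropolis chain with $Q(x,x')=(1-s)P(x,x')$ for $x'\ne x$. Its stationary law is proportional to $\pi e^f$, so $\mathrm{KL}(\pi\|\pi_Q)=\log\pi(e^f)-\pi f$.

With $\psi$ as in Lemma B.7, write $\mathrm{KL}(P_x\|Q_x)=\sum_{x'}P(x,x')\,\psi\big(\log\frac{Q(x,x')}{P(x,x')}\big)$. An off-diagonal term equals $P(x,x')(-s-\log(1-s))$. By the Cauchy–Schwarz inequality and $P(x,x)\ge1/2$, the diagonal term is at most
$$\frac{\big(\sum_{x'\ne x}P(x,x')\,s\big)^2}{2P(x,x)}\le\frac12\sum_{x'\ne x}P(x,x')\,s^2 .$$
Consequently,
$$D(P\|Q)\le\sum_{\nabla f>0}E\,\Big(s^2+\sum_{j\ge3}\frac{s^j}j\Big).$$
On the other hand, reversibility and the identity $2\log\cosh(\nabla f/2)=2\log(1-s/2)-\log(1-s)$, valid for $\nabla f>0$, give
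$$J(f)=\sum_{\nabla f>0}E\,\sum_{j\ge2}(1-2^{1-j})\frac{s^j}j .$$
Comparing coefficients shows that $D(P\|Q)\le4J(f)$. ∎

### C.2 Proof of Proposition 3.5

Let $k=M^2$. All $o(1)$ terms refer to $M\to\infty$ with $m$ and $n$ fixed, and they are uniform over the randomized map.

On $[M]\times\mathbb Z_M$, let $T(a,i)=(a,i+1)$ and $S=\{1\}\times\mathbb Z_M$. Let $\pi$ be the mixture that is uniform on $S$ with weight $1-1/M$ and uniform on the whole space with weight $1/M$. At each step, the chain applies $T$ with probability $\lambda$ and otherwise *resets* to a fresh sample from $\pi$. This chain is irreducible. Since $T$ preserves $\pi$, the chain has stationary law $\pi$ and is within $\lambda^t$ of it after $t$ steps. Start it from $\pi$, and label its states by a uniformly random bijection with $[k]$.

Call a word $y$ *separated* if all its letters lie in $S$ and $y_j\ne T^g(y_i)$ for all $i\ne j$ and $0\le g\le n$. A union bound shows that a word drawn from $\pi^m$ is separated with probability $1-o(1)$.

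With probability $1-o(1)$, the states $X_0,\dots,X_n$ are distinct and lie in $S$. Condition on this event, which changes the law of the reset indicators by $o(1)$ in total variation. The observed labels are then a uniformly random sequence of distinct labels, independent of the reset indicators. Any output label that was not observed belongs to $S$ with probability at most $M/(M^2-n-1)=o(1)$.

Up to probability $o(1)$, a separated output must therefore consist of the states seen at times $t_1<\dots<t_m$ in $\{0,\dots,n\}$, and these times are chosen independently of the resets. Separation also requires a reset in each interval $(t_i,t_{i+1}]$. By convexity of $g\mapsto\lambda^g$, this has probability at most
$$\prod_{i<m}\big(1-\lambda^{t_{i+1}-t_i}\big)+o(1)\le\exp\big(-(m-1)\lambda^{n/(m-1)}\big)+o(1).$$
This bounds the probability of a separated output on average over the labelling and the initial state, and hence for some choice of both. Taking $M$ large completes the proof. ∎
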